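\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\kex}{k_{\mathrm{ex}}}
\newcommand{\kap}{k_{\mathrm{ap}}}
\newcommand{\Cex}{\cC_{\mathrm{ex}}}
\newcommand{\Cap}{}
\newcommand{\Capp}{\cC_{\mathrm{ap}}}
\newcommand{\LOCAL}{\texttt{LOCAL}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
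\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Sample Complexity of Clustered Federated Learning\\ Is a Staircase}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hgm} proposed to cluster the clients of a federation by their optimal local models. Models in one cluster are within distance $\epsilon_1$, models in different clusters are at least $\epsilon_2$ apart, and the data distributions are otherwise unrelated. We determine how many samples each client needs for these clusters to be recoverable, in $d$-dimensional least squares with unknown, client-specific covariances whose spectra lie in $[\mu,L]$. With polynomially many clients the answer is, up to a logarithmic factor,
\[
d^{\,1-1/k},\qquad k=1+\left\lfloor\frac{\operatorname{artanh}(\epsilon_1/\epsilon_2)}{\operatorname{artanh}\sqrt{\mu/L}}\right\rfloor .
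\]
Logarithmically many samples therefore suffice when $\epsilon_2/\epsilon_1>\sqrt{L/\mu}$. As the ratio decreases, the requirement jumps to $d^{1/2},d^{2/3},d^{3/4},\dots$ at infinitely many explicit thresholds. Recovering all but a small fraction of the clients follows a second staircase, whose rates we determine up to constants. Both are attained by one federated algorithm, which needs neither an initialization nor the number of clusters. The lower bounds hold for all algorithms, even with noiseless Gaussian data.
\end{abstract}

\section{Introduction}

Clients take part in Federated Learning (FL) because each has too little data to learn alone. When their distributions differ, a single shared model may serve none of them well. Clustered FL responds by finding groups of similar clients and training a model for each group \citep{sattler,mansour,ifca}.

Most of its theory assumes that the clients in a cluster have exactly the same optimal model. \citet{hgm} removed this assumption. They ask only that optimal models be within $\epsilon_1$ inside a cluster and at least $\epsilon_2>\epsilon_1$ apart across clusters. Their algorithm, \texttt{SR-FCA}, needs no warm start and does not know the number of clusters. Its analysis, however, begins by estimating every local model to within a fraction of $\epsilon_2-\epsilon_1$. For least squares in $d$ dimensions this takes order $d$ samples per client, which is the cost that federation is meant to avoid. When $\epsilon_1=0$, by contrast, a nearly dimension-free number of samples per client is known to be enough \citep{kong20,su,jain}.

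This leaves a basic question about the model. \emph{When the clients in a cluster are similar but not identical, how much data must each client have, and how much can be replaced by having more clients?}

We answer it for least squares. This is the example that motivates the Euclidean metric in \citet[Proposition 1]{hgm}, and we let every client have its own covariate distribution. The exponent of $d$ in the answer is a step function of $\epsilon_2/\epsilon_1$, and we find the location and the height of every step.

\subsection{Our Contributions}

\subsubsection{Sample Complexity}
Let there be $m$ clients, let their covariance spectra lie in $[\mu,L]$, and put $\kappa=L/\mu$. Define
\[
\rho_k=\coth\bigl(k\operatorname{artanh}\kappa^{-1/2}\bigr):\qquad
\rho_1=\sqrt\kappa,\quad \rho_2=\frac{\kappa+1}{2\sqrt\kappa},\quad \rho_3=\frac{\sqrt\kappa\,(\kappa+3)}{3\kappa+1},\quad\dots
\]
and $\rho_0=\infty$. These numbers decrease to $1$. Suppose that $\rho_k<\epsilon_2/\epsilon_1\le\rho_{k-1}$. Then $O(d^{1-1/k}\log m)$ samples per client suffice for exact recovery once $m$ is a large enough polynomial in $d$ (Theorem~\ref{thm:upper}). Conversely, $\Omega(d^{1-1/k})$ samples per client are necessary however large $m$ is (Theorem~\ref{thm:lower}).

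If a small fraction of the clients may be misplaced, the logarithm disappears and the thresholds move to $\sqrt{(\rho_k^2+\rho_k^{-2})/2}$. Below the required sample size, no algorithm does appreciably better than guessing. We also show that many clients are needed: the degree of the polynomial lower bound on $m$ must diverge at every threshold for exact recovery (Theorem~\ref{thm:clients}).

\subsubsection{Algorithmic}
Our \emph{Chebyshev Federated Clustering Algorithm} (\texttt{C-FCA}) uses local SGD with Chebyshev step sizes at two depths. Runs of $k$ steps are biased but have little noise in any fixed direction, so they can sort individual clients. Longer runs are nearly unbiased but very noisy, so they are used only in averages over large groups. Alternating between the two finds the clusters from scratch, although no local model can be estimated. The algorithm needs only fourth moments, and the labels need not follow a linear model.

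\subsubsection{Technical Novelty}
The main step is to show that the bias of $k$ Chebyshev steps cannot be reduced by any constant factor, by any estimator, until $n$ is of order $d^{1-1/(k+1)}$ (Lemma~\ref{lem:sign}). One cannot do this by showing that two hypotheses are both close to pure noise, because both differ visibly from noise once $n\gg\sqrt d$. We instead connect one covariate to the label through a chain of $k$ hidden directions. Given the other covariates, the latent variables form a weakly coupled Markov chain that is essentially log-concave. Each link contracts Wasserstein distance by a factor $O(\sqrt{n/d})$, which gives the exact exponent.

\section{Related Work}

\texttt{IFCA} \citep{ifca} alternates between assignment and training from a warm start. Without a warm start, mixed regression from small batches was solved by \citet{kong20}, \citet{su} and \citet{jain}, and in the presence of adversarial batches by \citet{dkklp}, among others. \citet{even} treat general convex losses. These works assume a common optimal model inside each cluster, or tolerate small deviations from one. \citet{duan} allow approximate clusters, with at least order $d$ samples per task. We know of no earlier result that determines the per-client sample size as a function of $\epsilon_2/\epsilon_1$.

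The closest work in technique concerns a single regression with unknown covariance. \citet{vg} proved impossibility results for estimating the explained variance. \citet{kv} estimated it by polynomial approximation, with a degree-$k$ term of variance $d^{k-1}/n^k$, and showed that accuracy $\epsilon$ costs $d^{1-1/\Theta(\log(1/\epsilon))}$ samples. Our Lemma~\ref{lem:local} is a version of their trade-off between bias and variance. Lower bounds with an unspecified constant in the exponent cannot locate a threshold, so we need the exact bias at each exponent. \citet{lu} studies linear functionals under the same spectral constraint when $d/n$ is a constant. An infinite sequence of dimensional transitions also occurs for Wishart matrices \citep{cw}.

We use several classical ideas. Chebyshev step sizes go back to \citet{young}, and tridiagonal hard instances are standard in oracle lower bounds \citep{nesterov}. Estimating a subspace from products of two independent local estimates follows \citet{kong20}. Our splitting analysis tracks impurity as in \citet{km}. The steps \texttt{MERGE} and \texttt{RECLUSTER}, and the use of correlation clustering \citep{bbc}, are modeled on \texttt{SR-FCA}. Lemma~\ref{lem:chain} is a Dobrushin-type correlation decay argument.

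\section{Problem Formulation}
\label{sec:problem}

There are $m$ clients. Client $i$ holds $n$ i.i.d.\ samples $(x,y)\in\R^d\times\R$ from a distribution $\mathcal D_i$, independently of the other clients. Its population loss, Hessian and local model are
\[
F_i(w)=\tfrac12\,\E_{\mathcal D_i}(\lin{x,w}-y)^2,\qquad \Sigma_i=\E_{\mathcal D_i}[xx^\top],\qquad w_i=\Sigma_i^{-1}\E_{\mathcal D_i}[xy].
\]
We assume $\mu I\preceq\Sigma_i\preceq LI$ and $\norm{w_i}\le D$ for known $0<\mu<L$ and $D$. The norm is Euclidean for vectors and spectral for matrices. We write $\avg$ for an average over a finite set.

\begin{definition}[Clustering Structure, \citealp{hgm}]\label{def:cluster}
Let $0\le\epsilon_1<\epsilon_2$. The true clustering $\cC^\star$ is a partition of $[m]$ into clusters $G_1,\dots,G_K$, with $K$ unknown. It satisfies $\norm{w_i-w_j}\le\epsilon_1$ if $i,j$ are in the same cluster and $\norm{w_i-w_j}\ge\epsilon_2$ otherwise. Every cluster has at least $\alpha m$ clients.
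\end{definition}

For a partition $\cC$, let $\err(\cC)$ be the fraction of pairs $(i,j)\in[m]^2$ that lie together in exactly one of $\cC$ and $\cC^\star$. \emph{Exact recovery} means $\cC=\cC^\star$. \emph{Approximate recovery} means that $\E\err(\cC)$ is below a prescribed small constant.

\begin{definition}[Margin and depth]\label{def:depth}
Define $\theta>0$ by $\cosh\theta=(L+\mu)/(L-\mu)$, and put
\[
\gamma=\frac{\epsilon_2^2-\epsilon_1^2}{\epsilon_2^2+\epsilon_1^2},\qquad \tau_k=\frac1{\cosh(k\theta)},
\]
\[
\kex=\min\{k\ge1:\tau_k<\gamma\},\qquad \kap=\min\{k\ge1:\tau_k^2<\gamma\}.
\]
\end{definition}

\begin{remark}
We have $\tanh(\theta/2)=\kappa^{-1/2}$, and so $(1+\tau_k)/(1-\tau_k)=\coth^2(k\theta/2)=\rho_k^2$. Hence $\tau_k<\gamma$ if and only if $\epsilon_2/\epsilon_1>\rho_k$, and $\kex$ is the integer in the abstract. Likewise, $\tau_k^2<\gamma$ if and only if $(\epsilon_2/\epsilon_1)^2>(\rho_k^2+\rho_k^{-2})/2$.
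\end{remark}

\section{Algorithm: \texttt{C-FCA}}
\label{sec:algo}

\texttt{C-FCA} starts with all clients in one part. It repeatedly splits the parts until most are nearly pure, merges them into an approximate clustering, and then reassigns every client. All subroutines use fresh samples, and no client sends raw data.

\begin{algorithm}[h]
\caption{\texttt{C-FCA}}
\begin{algorithmic}
\STATE {\bfseries Input:} depths $k,J$; batch size $b$; rank $r$; mesh $h$; rounds $R$; votes $T$; threshold $\lambda$; size $\alpha$
\STATE {\bfseries Output:} approximate clustering $\Capp$, exact clustering $\Cex$
\STATE $\cP_0\gets\{[m]\}$
\FOR{$t=1$ to $R$}
\STATE $\cP_t\gets\bigcup_{S\in\cP_{t-1}}\texttt{SPLIT}(S)$
\ENDFOR
\STATE $\Capp\gets\texttt{MERGE}(\cP_R)$
\STATE $\Cex\gets\texttt{RECLUSTER}(\Capp)$ \hfill (omitted for approximate recovery)
\end{algorithmic}
\end{algorithm}

\subsection{\texttt{LOCAL()} and \texttt{MOMENTS()}}

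\textbf{Subroutine $\LOCAL_k(v)$.} The client starts at $v_0=v$ and returns $v_k$, where
\[
v_j=v_{j-1}-\eta_j\avg_{(x,y)\in\mathcal B_j}x\,(\lin{x,v_{j-1}}-y),\qquad
\frac1{\eta_j}=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{(2j-1)\pi}{2k},
\]
and each $\mathcal B_j$ is a fresh batch of $b$ samples.

\medskip\noindent\textbf{Subroutine $\texttt{MOMENTS}(S)$.} For a set $S$ of clients, this estimates
\[
a_S=\avg_{i\in S}w_i,\qquad M_S=\avg_{i\in S}w_iw_i^\top,\qquad q_S=\tr M_S .
\]
Each $i\in S$ runs $\LOCAL_J(0)$ twice and sends the outputs $v_i,v_i'$. The server lets $\hat a_S$ be the projection of $\avg_{i\in S}v_i$ onto the ball of radius $D$. It lets $\hat M_S$ be the symmetric part of $\avg_{i\in S}v_iv_i'^\top$, and $\hat q_S=\tr\hat M_S$.

\subsection{\texttt{SPLIT()}, \texttt{MERGE()} and \texttt{RECLUSTER()}}

\textbf{Subroutine $\texttt{SPLIT}(S)$.} The server calls $\texttt{MOMENTS}(S)$ and broadcasts orthonormal eigenvectors $u_1,\dots,u_r$ for the $r$ largest eigenvalues of $\hat M_S$, padded with zero vectors if $d<r$. Each $i\in S$ runs $\LOCAL_k(v)$ for every $v\in\{0,u_1,\dots,u_r\}$ and takes the inner products of the outputs with $u_1,\dots,u_r$. It rounds each to the nearest point of a fixed finite $h$-net of $[-2D-1,2D+1]$. This gives a signature $\hat\Phi_i\in\R^{r(r+1)}$. The new parts are the sets of clients in $S$ with equal signatures.

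\medskip\noindent\textbf{Subroutine $\texttt{MERGE}(\cP)$.} The server calls \texttt{MOMENTS} on every part. Among all ways of grouping the parts, it returns one that minimizes
\begin{equation}\label{eq:merge}
\sum_{(S,S')\text{ in the same group}}\frac{|S||S'|}{m^2}\bigl(\hat q_S+\hat q_{S'}-2\lin{\hat a_S,\hat a_{S'}}-\lambda^2\bigr).
\end{equation}
The sum is over ordered pairs and includes $S=S'$. We take $\lambda=(\epsilon_1+\epsilon_2)/2$.

\medskip\noindent\textbf{Subroutine $\texttt{RECLUSTER}(\cC)$.} The server keeps the groups of size at least $\alpha m/2$ and calls \texttt{MOMENTS} on them. For every unordered pair $S,S'$ of these groups, every client computes $T$ independent copies of
\begin{equation}\label{eq:vote}
\hat q_{S'}-\hat q_S+2\Bigl\langle\hat a_S-\hat a_{S'},\ \LOCAL_k\Bigl(\frac{\hat a_S+\hat a_{S'}}2\Bigr)\Bigr\rangle .
\end{equation}
It prefers $S$ if most copies are positive, and $S'$ otherwise. It joins the group that it prefers to all others, or an arbitrary group if there is none.

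\subsection{Discussion}
A client is never asked for an accurate model. In the last step it stands halfway between two cluster centers, takes $k$ gradient steps, and reports where it ends up. The parameters $J,r,h,R$ will not depend on $d$, $m$ or $n$. The number of parts is therefore at most a constant $N=N(r,h,R)$, and the running time is polynomial in $d,m,n$. The constant $N$ is very large, and \texttt{MERGE} searches exhaustively over groupings. The algorithm serves to establish the optimal rates, and we make no claim about its practical performance.

\section{Theoretical Guarantees}
\label{sec:theory}

We need one assumption beyond Section~\ref{sec:problem}.

\begin{assumption}[Fourth moments]\label{ass:moments}
For every client, $\E y^4\le B$ and $\E\lin{u,x}^4\le B$ for all unit vectors $u$.
\end{assumption}

An \emph{instance} is a tuple $(\mathcal D_1,\dots,\mathcal D_m)$ that satisfies Section~\ref{sec:problem} and Assumption~\ref{ass:moments}. The parameters $\mu,L,D,B,\epsilon_1,\epsilon_2,\alpha$ are fixed. Constants $c,C>0$ may depend on them, on $k$, and on any subscripts shown, but never on $d,m,n$. The first lemma gives the bias and noise of a local run.

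\begin{lemma}[Local steps]\label{lem:local}
There is a polynomial $Q_k$ with $|Q_k|\le\tau_k$ on $[\mu,L]$ such that the following holds. If $\norm v\le D+1$ and $\norm u\le1$, the output $v_k$ of $\LOCAL_k(v)$ at client $i$ satisfies
\[
\bar w_i(v):=\E v_k=w_i+Q_k(\Sigma_i)(v-w_i),
\]
\[
\Var\lin{u,v_k}\le\frac{C_k}{b}\Bigl(1+\frac db\Bigr)^{k-1},\qquad \E\norm{v_k}^2\le C_k\Bigl(1+\frac db\Bigr)^{k}.
\]
In particular, if $b\ge b_0d^{1-1/k}$ with $b_0\ge1$, then $\Var\lin{u,v_k}\le C_k/b_0$.
\end{lemma}

The bias does not shrink as $b$ grows. The next lemma shows that it does no harm if $\tau_k^2<\gamma$.

\begin{lemma}[Error after \texttt{MERGE}]\label{lem:merge}
If $\tau_k^2<\gamma$ and $b=\lceil b_0d^{1-1/k}\rceil$ with $b_0\ge1$, then
\[
\E\err(\Capp)\le\frac Cr+C_r\Bigl(\frac1{\sqrt R}+h^2+\frac1{b_0}\Bigr)+C\tau_J+C_J\,d^{J/k}\sqrt{\frac Nm}.
\]
\end{lemma}

\begin{theorem}[Upper bounds]\label{thm:upper}
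For every $\delta\in(0,1)$ there are constants $C_\delta$ and $\nu$, independent of $d,m,n$, such that \texttt{C-FCA} with suitable parameters has the following guarantees on every instance with $m\ge C_\delta d^{\nu}$.
\begin{enumerate}
\item[(a)] If $k=\kex$ and $n\ge C_\delta\,d^{1-1/k}\log m$, then $\Pr[\Cex\ne\cC^\star]\le\delta$.
\item[(b)] If $k=\kap$ and $n\ge C_\delta\,d^{1-1/k}$, then $\E\err(\Capp)\le\delta$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:local}--\ref{app:upper}.

\begin{remark}[Comparison with \texttt{SR-FCA}]
Like \texttt{SR-FCA}, the theorem covers every $\epsilon_2>\epsilon_1$. Its sample size is always sublinear in $d$, so it applies where local models cannot be estimated. If each client holds back half of its data, then after exact recovery the cluster models can be trained on that half as though the clusters had been known.
\end{remark}

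\subsection{Matching lower bounds}

Assume now that $\alpha\le1/3$, $D\ge\epsilon_2$ and $B\ge3L^2\max\{1,D^4\}$. These conditions only ensure that the class contains our examples. The examples have two clusters, centered Gaussian covariates and noiseless labels. Adding independent label noise can only make them harder. An \emph{algorithm} is any randomized function of all the raw data and all the parameters. Let $e$ be the first standard basis vector.

\begin{lemma}[Hidden sign]\label{lem:sign}
There are absolute constants $c_0,C_0>0$ with the following property. Let $k,n\ge1$ and $n\le c_0p$. There is a random pair $(\Sigma,v)$ in dimension $1+kp$, with $\mu I\preceq\Sigma\preceq LI$ and $\norm v=1$, such that:
\begin{enumerate}
\item[(i)] $v=(\tau_k,t_1u_1,\dots,t_ku_k)$, where the $t_l$ are deterministic and the $u_l$ are independent uniform unit vectors in $\R^p$. In particular $\lin{v,e}=\tau_k$.
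\item[(ii)] Given $(\Sigma,v)$, let $X$ have $n$ independent $\cN(0,\Sigma)$ rows. The marginal laws $P_\pm$ of $(X,\pm Xv)$ satisfy
\[
\TV(P_+,P_-)\le\sqrt n\,\Bigl(C_0\sqrt{n/p}\Bigr)^k+6ke^{-n/2}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}[What $n$ samples are worth]
Suppose $d^{1-1/k}\ll n\ll d^{1-1/(k+1)}$ and $\norm{w_i}\le1$. By Lemma~\ref{lem:local}, a client can estimate $\lin{w_i,e}$ with mean absolute error $\tau_k+o(1)$. By Lemma~\ref{lem:sign}, it cannot tell $\tau_k$ from $-\tau_k$. Throughout this range, its worst-case error is that of $k$ Chebyshev steps with exact gradients. This is the source of the staircase.
\end{remark}

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $\delta>0$ there is $c_\delta>0$ such that the following hold for all large $d$.
\begin{enumerate}
\item[(a)] Let $k=\kex\ge2$, $m\ge6$ and $n\le c_\delta d^{1-1/k}$. Every algorithm fails to recover $\cC^\star$ with probability at least $\frac12-\delta$ on some instance.
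\item[(b)] Let $k=\kap\ge2$, $\gamma\ne\tau_{k-1}^2$, $1/c_\delta\le m\le e^{c_\delta d}$ and $n\le c_\delta d^{1-1/k}$. Every algorithm has $\E\err\ge\frac12-\delta$ on some instance.
\end{enumerate}
\end{theorem}

Table~\ref{tab:steps} shows the first steps of the two staircases.

\begin{table}[h]
\centering
\caption{For $\kappa=100$, the value of $\epsilon_2/\epsilon_1$ above which each exponent is sufficient.}
\label{tab:steps}
\medskip
\begin{tabular}{lcccc}
\toprule
Samples per client & $d^0$ & $d^{1/2}$ & $d^{2/3}$ & $d^{3/4}$\\
\midrule
Exact recovery (up to $\log m$) & $10$ & $5.05$ & $3.42$ & $2.62$\\
Approximate recovery & $7.07$ & $3.57$ & $2.43$ & $1.87$\\
\bottomrule
\end{tabular}
\end{table}

The last result shows that no fixed polynomial number of clients attains the whole of any step.

\begin{theorem}[Many clients are necessary]\label{thm:clients}
For every $k\ge1$ and $\nu>0$ there is $\gamma_0>\tau_k$, depending only on $k,\nu,\kappa$, with the following property. If $\gamma\le\gamma_0$ and $\delta>0$, then for some $c>0$, all large $d$, all $6\le m\le d^\nu$ and all $n\le c\,d^{1-1/(k+1)}$, every algorithm fails to recover $\cC^\star$ with probability at least $\frac12-\delta$ on some instance.
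\end{theorem}

Hence the exponent $\nu$ in Theorem~\ref{thm:upper}(a) must tend to infinity as $\gamma$ decreases to $\tau_k$. The proofs of the lower bounds are in Appendices~\ref{app:sign} and~\ref{app:lower}.

\begin{remark}[Scope]
Our results concern the square loss, with curvature assumed only for the population loss. \citet{hgm} instead assume that the loss of each sample is strongly convex and smooth, and neither setting contains the other. We do not settle the factor $\log m$, the boundary values $\gamma=\tau_k^2$ for approximate recovery, or the smallest sufficient number of clients.
\end{remark}

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Let $T_k$ be the Chebyshev polynomial of degree $k$. Comparing roots and values at $0$ gives
\[
Q_k(s):=\prod_{j=1}^k(1-\eta_js)=\frac{1}{\cosh(k\theta)}\,T_k\Bigl(\frac{L+\mu-2s}{L-\mu}\Bigr),
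\]
so $|Q_k|\le\tau_k$ on $[\mu,L]$. Write one step as
\[
v_j-w_i=(I-\eta_j\Sigma_i)(v_{j-1}-w_i)-\eta_j\zeta_j,
\]
where the gradient noise $\zeta_j$ has mean zero given the past. This proves the formula for $\E v_k$. For $\norm u\le1$, Cauchy--Schwarz and Assumption~\ref{ass:moments} give
\[
\E[\lin{u,\zeta_j}^2\mid\text{past}]\le\frac{2B}b\,(1+\norm{v_{j-1}}^2).
\]
Sum this over a basis, and use $\eta_j\le1/\mu$ and $\norm{I-\eta_j\Sigma_i}\le\kappa$. We get $1+\E\norm{v_j}^2\le C(1+d/b)(1+\E\norm{v_{j-1}}^2)$, and hence $\E\norm{v_j}^2\le C_k(1+d/b)^j$. Next,
\[
v_k-\E v_k=-\sum_{j=1}^k\eta_j\prod_{l>j}(I-\eta_l\Sigma_i)\,\zeta_j
\]
is a sum of martingale differences with bounded deterministic coefficients. Its variance along $u$ is therefore at most $C_k(1+d/b)^{k-1}/b$. This is at most $C_k(1/b+d^{k-1}/b^k)$, which gives the last claim. \qed

\section{Proof of Lemma~\ref{lem:merge}}

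\subsection{Analysis of \texttt{MOMENTS()}}

Let $\Delta_S=\norm{\hat a_S-a_S}+\norm{\hat M_S-M_S}+|\hat q_S-q_S|$. The mean of $v_i$ and of $v_i'$ is within $D\tau_J$ of $w_i$, and the two are independent. So, before the projection, each of the three estimators has bias at most $C\tau_J$. By Lemma~\ref{lem:local}, each of $\norm{v_i}$, $\norm{v_iv_i'^\top}_F$ and $\lin{v_i,v_i'}$ has second moment at most $C_J(1+d/b)^{2J}\le C_Jd^{2J/k}$. Clients are independent, and the projection does not increase the error of $\hat a_S$. Thus $\E\Delta_S\le C\tau_J+C_Jd^{J/k}|S|^{-1/2}$.

Let $\cP$ be any partition into at most $N$ parts that is determined by earlier samples. Since $\sum_{S\in\cP}\sqrt{|S|}\le\sqrt{Nm}$,
\begin{equation}\label{eq:moments}
\E\sum_{S\in\cP}\frac{|S|}m\Delta_S\le\bar\Delta:=C\tau_J+C_J\,d^{J/k}\sqrt{N/m}.
\end{equation}

\subsection{Different clusters have different mean signatures}

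Consider one call $\texttt{SPLIT}(S)$, and let $\Pi$ be the projection onto the span of $u_1,\dots,u_r$. Let $\Phi_i$ be the noiseless signature, with entries $\lin{u_s,\bar w_i(v)}$. These entries lie in $[-2D-1,2D+1]$. After rounding, the error in an entry is at most $h$ plus twice the error before rounding. So Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:signature}
\E\norm{\hat\Phi_i-\Phi_i}^2\le C_r(h^2+1/b_0),
\end{equation}
conditionally on all earlier samples.

For each cluster $c$ that meets $S$, write $S_c=S\cap G_c$, $a_c=a_{S_c}$ and $\Phi^c=\avg_{i\in S_c}\Phi_i$. Let $\ell_c=\norm{a_c-\Pi a_c}$. We claim that for $c\ne c'$,
\begin{equation}\label{eq:sep}
\sqrt{\epsilon_2^2-\epsilon_1^2}\,\Bigl(1-\frac{\tau_k}{\sqrt\gamma}\Bigr)\le C_r\norm{\Phi^c-\Phi^{c'}}+2(\ell_c+\ell_{c'}).
\end{equation}
The left side is a positive constant because $\tau_k^2<\gamma$.

To prove the claim, let $z=(a_c+a_{c'})/2$, $g=\norm{a_c-a_{c'}}/2$ and $V_c=\avg_{i\in S_c}\norm{w_i-a_c}^2$. Averaging squared distances within $S_c$, and between $S_c$ and $S_{c'}$, gives
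\[
2V_c\le\epsilon_1^2,\qquad 4g^2+V_c+V_{c'}\ge\epsilon_2^2 .
\]
Hence $4g^2\ge\epsilon_2^2-\epsilon_1^2$, and
\[
\avg_{i\in S_c}\norm{w_i-z}^2=g^2+V_c\le g^2\Bigl(1+\frac{2\epsilon_1^2}{\epsilon_2^2-\epsilon_1^2}\Bigr)=\frac{g^2}\gamma .
\]
Lemma~\ref{lem:local} now shows that $\avg_{i\in S_c}\bar w_i(\Pi z)$ is within $\tau_kg/\sqrt\gamma+\norm{z-\Pi z}$ of $a_c$. The same holds for $c'$. Also $2\norm{z-\Pi z}\le\ell_c+\ell_{c'}$ and $\norm{\Pi(a_c-a_{c'})}\ge2g-\ell_c-\ell_{c'}$. Therefore
\[
\Bigl\lVert\avg_{i\in S_c}\Pi\bar w_i(\Pi z)-\avg_{i\in S_{c'}}\Pi\bar w_i(\Pi z)\Bigr\rVert\ge2g\Bigl(1-\frac{\tau_k}{\sqrt\gamma}\Bigr)-2(\ell_c+\ell_{c'}).
\]
Since $\bar w_i$ is affine, $\bar w_i(\Pi z)=\bar w_i(0)+\sum_s\lin{z,u_s}(\bar w_i(u_s)-\bar w_i(0))$. So $\Pi\bar w_i(\Pi z)$ is the image of $\Phi_i$ under a linear map that has norm at most $C_r$ and does not depend on $i$. This proves \eqref{eq:sep}.

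\subsection{Analysis of \texttt{SPLIT()}}

Let $\pi_c(S)=|S\cap G_c|/|S|$, and define the impurity
\[
I(S)=1-\sum_c\pi_c(S)^2=\sum_{c\ne c'}\pi_c(S)\pi_{c'}(S).
\]
If $S$ is split into parts $S'$, the impurity drops by
\[
\partial(S):=I(S)-\sum_{S'}\frac{|S'|}{|S|}I(S')=\sum_{S'}\frac{|S'|}{|S|}\sum_c(\pi_c(S')-\pi_c(S))^2\ge0 .
\]
Write $\pi_c=\pi_c(S)$. Let $\hat\Phi^c$ and $\hat\Phi^S$ be the averages of $\hat\Phi_i$ over $S_c$ and over $S$. Square \eqref{eq:sep}, multiply by $\pi_c\pi_{c'}$, and sum over $c\ne c'$. The triangle and Jensen inequalities give
\begin{equation}\label{eq:impurity}
I(S)\le C\sum_c\pi_c\ell_c^2+C_r\sum_c\pi_c\norm{\hat\Phi^c-\hat\Phi^S}^2+C_r\avg_{i\in S}\norm{\hat\Phi_i-\Phi_i}^2 .
\end{equation}

For the first sum, note that $\pi_ca_ca_c^\top\preceq M_S$ and $\tr M_S\le D^2$. If $d\le r$ then $\ell_c=0$. Otherwise Weyl's inequality gives
\[
\pi_c\ell_c^2\le\norm{(I-\Pi)M_S(I-\Pi)}\le\lambda_{r+1}(\hat M_S)+\Delta_S\le D^2/r+2\Delta_S .
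\]
There are at most $1/\alpha$ clusters, so the first sum is at most $C(1/r+\Delta_S)$.

For the second sum, $\hat\Phi_i$ takes a single value $\hat\Phi^{S'}$ on each new part $S'$. Hence
\[
\pi_c(\hat\Phi^c-\hat\Phi^S)=\sum_{S'}\frac{|S'|}{|S|}\bigl(\pi_c(S')-\pi_c\bigr)\hat\Phi^{S'} .
\]
All signatures have norm at most $C_r$. So the second sum is at most
\[
C_r\sum_c\sum_{S'}\frac{|S'|}{|S|}\,|\pi_c(S')-\pi_c|\le C_r\sqrt{\partial(S)} .
\]

Put $I_t=\E\sum_{S\in\cP_t}\frac{|S|}mI(S)$. Average \eqref{eq:impurity} over the parts, and use \eqref{eq:moments}, \eqref{eq:signature} and Jensen's inequality. For $t<R$ this gives
\[
I_t\le C(1/r+\bar\Delta)+C_r\bigl(\sqrt{I_t-I_{t+1}}+h^2+1/b_0\bigr).
\]
The sequence $I_t$ is nonincreasing and lies in $[0,1]$. So some $t<R$ has $I_t-I_{t+1}\le1/R$, and
\begin{equation}\label{eq:IR}
I_R\le C(1/r+\bar\Delta)+C_r\bigl(R^{-1/2}+h^2+1/b_0\bigr).
\end{equation}

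\subsection{Analysis of \texttt{MERGE()}}

For a partition $\cC$, let $\Psi(\cC)=m^{-2}\sum(\norm{w_i-w_j}^2-\lambda^2)$, where the sum is over ordered pairs that lie together in $\cC$. Since $\epsilon_1<\lambda<\epsilon_2$, each pair on which $\cC$ and $\cC^\star$ disagree contributes $m^{-2}\bigl|\norm{w_i-w_j}^2-\lambda^2\bigr|$ to $\Psi(\cC)-\Psi(\cC^\star)$. Hence
\[
c\err(\cC)\le\Psi(\cC)-\Psi(\cC^\star)\le C\err(\cC).
\]
For a grouping of the parts of $\cP_R$, the value of $\Psi$ is \eqref{eq:merge} with the hats removed. The two differ by at most $C\sum_S\frac{|S|}m\Delta_S$, simultaneously for all groupings.

One grouping assigns every part to its most frequent cluster. Since $1-\max_c\pi_c(S)\le I(S)$, its expected $\err$ is at most $2I_R$. Comparing the minimizer of \eqref{eq:merge} with this grouping gives $\E\err(\Capp)\le C(I_R+\bar\Delta)$. Together with \eqref{eq:IR}, this proves the lemma. \qed

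\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Part (b).} In Lemma~\ref{lem:merge}, first choose $r$. Then choose $R$, $h$ and $b_0$, which fixes $N$. Then choose $J$, and finally require $m\ge C_\delta d^{2J/k}$. This makes both $\E\err(\Capp)$ and $\bar\Delta$ smaller than any prescribed constant. Each client uses a constant number of batches of size $b$.

\paragraph{Part (a).} Here $\tau_k^2<\tau_k<\gamma$, so the preceding paragraph applies with $k=\kex$. Let $\zeta>0$ be a small constant. By Markov's inequality and \eqref{eq:moments}, we can choose the parameters so that the following event has probability at least $1-\delta/2$: $\err(\Capp)\le\zeta$, and $\Delta_S\le\zeta$ for every group $S$ kept by \texttt{RECLUSTER}. Condition on the samples used so far, and suppose that this event holds.

We first identify the kept groups. Let $S_c$ now denote the group of $\Capp$ that contains the most clients of $G_c$. At least $|G_c|\,|G_c\setminus S_c|$ ordered pairs are wrongly separated, so $|G_c\setminus S_c|\le\zeta m/\alpha$. For small $\zeta$ this gives $|G_c\cap S_c|\ge\alpha m/2$. At least $|G_c\cap S_c|\,|S_c\setminus G_c|$ pairs are wrongly joined, so $|S_c\setminus G_c|\le2\zeta m/\alpha$. For small $\zeta$, the $S_c$ are therefore distinct, and all other groups together have at most $\zeta m/\alpha^2<\alpha m/2$ clients. So the kept groups are exactly the $S_c$, and $(\hat a_{S_c},\hat q_{S_c})$ is within $C\zeta$ of $(a_{G_c},q_{G_c})$.

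Fix $i\in G_c$ and $c'\ne c$. Write $a,q$ and $a',q'$ for the true moments of $G_c$ and $G_{c'}$. Put
\[
s=\avg_{j\in G_c}\norm{w_i-w_j}^2\le\epsilon_1^2,\qquad s'=\avg_{j\in G_{c'}}\norm{w_i-w_j}^2\ge\epsilon_2^2 .
\]
Then $s'-s=q'-q+2\lin{a-a',w_i}$. Also $\norm{a-w_i}^2\le s$ and $\norm{a'-w_i}^2\le s'$. Let $Q=Q_k(\Sigma_i)$. Up to an error $C\zeta$, the mean of \eqref{eq:vote} for $(S,S')=(S_c,S_{c'})$ equals
\begin{align*}
s'-s+\lin{a-a',Q(a+a'-2w_i)}
&=s'-s+\lin{a-w_i,Q(a-w_i)}-\lin{a'-w_i,Q(a'-w_i)}\\
&\ge(1-\tau_k)s'-(1+\tau_k)s\\
&\ge(\gamma-\tau_k)(\epsilon_1^2+\epsilon_2^2).
\end{align*}
This is a positive constant, and we choose $\zeta$ so that $C\zeta$ is at most half of it. The variance of \eqref{eq:vote} is at most $C/b_0$. For large $b_0$, each copy thus has the correct sign with probability at least $3/4$. The order of the pair does not matter, because \eqref{eq:vote} is antisymmetric.

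By Hoeffding's inequality, the majority is wrong with probability at most $e^{-T/8}$. Take $T=\lceil8\log(2m/(\alpha\delta))\rceil$ and a union bound over $i$ and $c'$. With probability at least $1-\delta/2$, every client prefers its own group to all others. Each client has used $O(\log m)$ batches. \qed

\section{Proof of Lemma~\ref{lem:sign}}
\label{app:sign}

\subsection{Preliminaries}

We use the following standard facts \citep[Chapters 4, 5 and 9]{bgl}. Let $\mathsf Q\propto e^{-V}$, where $V$ is $\frac12$-strongly convex. If $\log(d\mathsf P/d\mathsf Q)$ is Lipschitz, the log-Sobolev and Talagrand inequalities give
\begin{equation}\label{eq:lsi}
\KL(\mathsf P\Vert\mathsf Q)\le\E_{\mathsf P}\Bigl\lVert\nabla\log\frac{d\mathsf P}{d\mathsf Q}\Bigr\rVert^2,\qquad W_2^2(\mathsf P,\mathsf Q)\le4\KL(\mathsf P\Vert\mathsf Q).
\end{equation}
Moreover, for every $\ell$-Lipschitz function $F$ and every $t>0$,
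\begin{equation}\label{eq:conc}
\operatorname{Cov}(\mathsf Q)\preceq2I,\qquad \mathsf Q(F\ge\E_{\mathsf Q}F+t)\le e^{-t^2/(4\ell^2)} .
\end{equation}
Marginals of log-concave functions are log-concave \citep{prekopa}. Finally, for $n\le p$, all singular values of an $n\times p$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt p$ with probability at least $1-2e^{-n/2}$ \citep[Theorem II.13]{ds}.

\begin{lemma}[Decay along a chain]\label{lem:chain}
Let $U_1,\dots,U_k:\R^n\to\R$ be even functions with $\beta$-Lipschitz gradients, where $\beta\le1/6$. Let $a_l^2+b_l^2=1$. Suppose that $(Z_0,\dots,Z_k)$ has density proportional to $e^{-V}$, where
\begin{equation}\label{eq:chain}
V(z)=\frac12\sum_{j=0}^k\norm{z_j}^2+\sum_{l=1}^kU_l(a_lz_{l-1}+b_lz_l).
\end{equation}
Then $V$ is $\frac12$-strongly convex, and the laws of $(Z_0,Z_k)$ and $(Z_0,-Z_k)$ are within total variation distance $\sqrt n\,\beta^k$.
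\end{lemma}

\begin{proof}
Each $U_l+\frac\beta2\norm\cdot^2$ is convex, and $\sum_l\norm{a_lz_{l-1}+b_lz_l}^2\le2\norm z^2$. So $V$ is $(1-2\beta)$-strongly convex. The same holds for
\[
V_l(z_l,\dots,z_k)=\frac12\sum_{j\ge l}\norm{z_j}^2+\sum_{j>l}U_j(a_jz_{j-1}+b_jz_j).
\]
Define $\bar V_l$ by $e^{-\bar V_l(z_l)}=\int e^{-V_l}\,dz_{l+1}\cdots dz_k$. Pr\'ekopa's theorem, applied after subtracting $(1-2\beta)\norm{z_l}^2/2$ from $V_l$, shows that $\bar V_l$ is $(1-2\beta)$-strongly convex.

The sequence $Z_0,\dots,Z_k$ is a Markov chain with kernels
\[
\mathsf K_l(x,dz)\propto\exp\bigl(-U_l(a_lx+b_lz)-\bar V_l(z)\bigr)\,dz .
\]
Their potentials are strongly convex with parameter $1-3\beta\ge\frac12$. The logarithm of the density ratio of $\mathsf K_l(x,\cdot)$ and $\mathsf K_l(x',\cdot)$ has gradient of norm at most $\beta|a_lb_l|\norm{x-x'}\le\beta\norm{x-x'}/2$. By \eqref{eq:lsi} and Pinsker's inequality, these two laws satisfy
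\[
\KL\le\frac{\beta^2}4\norm{x-x'}^2,\qquad W_2\le\beta\norm{x-x'},\qquad \TV\le\frac\beta{\sqrt8}\norm{x-x'} .
\]
Start two copies of the chain at $x$ and $-x$. Couple the first $k-1$ steps using the $W_2$ bound, and apply the $\TV$ bound to the last step. The two laws of $Z_k$ are then within total variation distance $\beta^k\norm x/\sqrt2$.

Since $V$ is even, $(Z_0,-Z_k)$ has the law of $(-Z_0,Z_k)$, and $-Z_0$ has the law of $Z_0$. The distance in the lemma is therefore at most $\beta^k\,\E\norm{Z_0}/\sqrt2$. Finally $\E Z_0=0$, so \eqref{eq:conc} gives $\E\norm{Z_0}\le\sqrt{2n}$.
\end{proof}

\subsection{The construction}

Index $\R^{k+1}$ by $0,\dots,k$, with basis $\mathbf e_0,\dots,\mathbf e_k$. Let $W$ be the transition matrix of the simple random walk on the path $0,1,\dots,k$. It is reversible for the weights $\Omega=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$. Hence
\[
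A=\frac{L-\mu}2\Bigl(\cosh\theta\cdot I-\Omega^{1/2}W\Omega^{-1/2}\Bigr)
\]
is symmetric and tridiagonal, with spectrum in $[\mu,L]$.

The vector $f_j=\cosh(j\theta)$ satisfies $(Wf)_j=\cosh\theta\cdot f_j$ for every $j<k$. So $A\Omega^{1/2}f$ is a nonzero multiple of $\mathbf e_k$, and $A^{-1}\mathbf e_k$ is a multiple of $\Omega^{1/2}f$. Together with the symmetry $j\mapsto k-j$, this gives
\begin{equation}\label{eq:green}
(A^{-1})_{0k}=\tau_k(A^{-1})_{kk},\qquad (A^{-1})_{00}=(A^{-1})_{kk}.
\end{equation}

The Cholesky factorization in reversed order writes $A=HH^\top$, where $H$ is upper bidiagonal with positive diagonal. Let $t=H^{-1}\mathbf e_k/\norm{H^{-1}\mathbf e_k}$. Since $H^{-1}\mathbf e_0$ is a positive multiple of $\mathbf e_0$, \eqref{eq:green} gives
\[
t_0=\frac{\lin{H^{-1}\mathbf e_0,H^{-1}\mathbf e_k}}{\norm{H^{-1}\mathbf e_0}\,\norm{H^{-1}\mathbf e_k}}=\frac{(A^{-1})_{0k}}{\sqrt{(A^{-1})_{00}(A^{-1})_{kk}}}=\tau_k .
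\]
Draw $u_1,\dots,u_k$ as in (i), and let $v=(t_0,t_1u_1,\dots,t_ku_k)$. This is a unit vector.

To generate one covariate vector, draw $Z\sim\cN(0,I_{k+1})$ and put $\xi=H^\top Z$. Thus
\[
\xi_0=H_{00}Z_0,\qquad \xi_l=s_l(a_lZ_{l-1}+b_lZ_l)\quad(1\le l\le k),
\]
where $s_l^2=(H^\top H)_{ll}\in[\mu,L]$ and $a_l^2+b_l^2=1$. With independent $g_l\sim\cN(0,I_p)$, set
\[
x=(\xi_0,x^{(1)},\dots,x^{(k)}),\qquad x^{(l)}=\xi_lu_l+s_l(I-u_lu_l^\top)g_l .
\]
Given the $u_l$, this vector is centered Gaussian. In a suitable orthonormal basis, its covariance $\Sigma$ is the direct sum of $H^\top H$ and the blocks $s_l^2I_{p-1}$. Since $H^\top H$ has the same spectrum as $A$, we have $\mu I\preceq\Sigma\preceq LI$. The label is
\[
\lin{x,v}=\lin{\xi,t}=Z_k/\norm{H^{-1}\mathbf e_k}.
\]

\subsection{The posterior is a chain}

Now stack $n$ samples, so that $Z_0,\dots,Z_k$ are independent $\cN(0,I_n)$ vectors. Put
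\[
X_l=a_lZ_{l-1}+b_lZ_l,\qquad Y_l=X_lu_l^\top+\Gamma_l(I-u_lu_l^\top),
\]
where the $\Gamma_l$ are independent $n\times p$ standard Gaussian matrices. Up to known scale factors, the data $(X,\pm Xv)$ are $(Z_0,Y,\pm Z_k)$, where $Y=(Y_1,\dots,Y_k)$. Hence
\begin{equation}\label{eq:tv}
\TV(P_+,P_-)=\E_Y\TV\bigl(\operatorname{Law}(Z_0,Z_k\mid Y),\ \operatorname{Law}(Z_0,-Z_k\mid Y)\bigr).
\end{equation}

We compute the law $\mathsf P_Y$ of $(Z_0,\dots,Z_k)$ given $Y$. Consider first a single pair $(X_l,Y_l)$. Since $X_l\sim\cN(0,I_n)$, the matrix $Y_l$ is standard Gaussian and independent of $u_l$, and $X_l=Y_lu_l$. Given $Y_l$ alone, $X_l$ is thus distributed as $(Y_lY_l^\top)^{1/2}$ times the first $n$ coordinates of a uniform unit vector in $\R^p$. Its density is proportional to $\exp(-\psi(x^\top M_lx))$, where
\[
M_l=p\,(Y_lY_l^\top)^{-1},\qquad \psi(s)=-\frac{p-n-2}2\log\Bigl(1-\frac sp\Bigr),
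\]
and $\psi(s)=\infty$ for $s\ge p$. By Bayes' rule, the likelihood of $Y_l$ given $X_l=x$ is proportional, as a function of $x$, to $e^{-U_l(x)}$, where
\[
U_l(x)=\psi(x^\top M_lx)-\tfrac12\norm x^2 .
\]
Given $Z_0,\dots,Z_k$, the matrices $Y_l$ are independent, and the law of $Y_l$ depends only on $X_l$. Therefore $\mathsf P_Y\propto e^{-V}$, with $V$ as in \eqref{eq:chain} for these $U_l$.

\subsection{Truncation and conclusion}

Let $\varepsilon=\sqrt{n/p}\le\sqrt{c_0}$, where $c_0$ is small. Call $Y$ \emph{good} if $\norm{M_l-I}\le5\varepsilon$ for all $l$. By the singular value bound, $Y$ is good with probability at least $1-2ke^{-n/2}$. Fix a good $Y$, so that in particular $\norm{M_l}\le2$.

Let $\tilde\psi$ equal $\psi$ on $[0,16n]$ and follow the tangent line of $\psi$ beyond $16n$. Define $\tilde U_l$ and $\tilde{\mathsf P}_Y$ with $\tilde\psi$ in place of $\psi$. With absolute implied constants,
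\[
2\tilde\psi'(s)=\frac{p-n-2}{p-\min\{s,16n\}}=1+O(\varepsilon^2),\qquad 0\le\tilde\psi''(s)\le O(1/p)\,\mathbf 1\{s\le16n\}.
\]
Off the ellipsoid $x^\top M_lx=16n$, the Hessian of $\tilde U_l$ is
\[
2\tilde\psi'M_l-I+4\tilde\psi''M_lxx^\top M_l ,
\]
whose norm is at most $\beta:=C_0\varepsilon$. The gradient is continuous across the ellipsoid, so it is $\beta$-Lipschitz. For small $c_0$ we have $\beta\le1/6$, and Lemma~\ref{lem:chain} applies to $\tilde{\mathsf P}_Y$.

It remains to compare $\mathsf P_Y$ with $\tilde{\mathsf P}_Y$. Let $\mathcal E$ be the event that $X_l^\top M_lX_l\le16n$ for all $l$. The two measures have the same conditional law on $\mathcal E$, so
\[
\TV(\mathsf P_Y,\tilde{\mathsf P}_Y)\le\mathsf P_Y(\mathcal E^c)+\tilde{\mathsf P}_Y(\mathcal E^c).
\]
The function $(X_l^\top M_lX_l)^{1/2}$ is $\sqrt2$-Lipschitz in $(Z_0,\dots,Z_k)$. The measure $\tilde{\mathsf P}_Y$ is centered, so by \eqref{eq:conc} this function has mean at most $2\sqrt n$ under it. The tail bound in \eqref{eq:conc} then gives $\tilde{\mathsf P}_Y(\mathcal E^c)\le ke^{-n/2}$. For good $Y$, the event $\mathcal E^c$ forces $\norm{X_l}^2>8n$ for some $l$. Under the true joint law $X_l\sim\cN(0,I_n)$, so $\E_Y[\mathbf 1_{\mathrm{good}}\mathsf P_Y(\mathcal E^c)]\le ke^{-n/2}$.

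In \eqref{eq:tv}, the $Y$ that are not good contribute at most $2ke^{-n/2}$. For good $Y$, replacing $\mathsf P_Y$ by $\tilde{\mathsf P}_Y$ in both arguments costs at most $4ke^{-n/2}$ in total. Lemma~\ref{lem:chain} bounds what remains by $\sqrt n\,\beta^k$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:clients}}
\label{app:lower}

A \emph{depth-$j$ pair} is the pair $(\Sigma,v)$ from Lemma~\ref{lem:sign}, with $j$ in place of $k$ and $p=\lfloor(d-1)/(2j)\rfloor$. We embed it in $\R^d$, keeping $e$ as the first coordinate. On unused coordinates, $v$ is zero and the covariates are independent $\cN(0,\mu)$. For $n=\lfloor c\,d^{1-1/(j+1)}\rfloor$, the lemma gives
\begin{equation}\label{eq:small}
\TV(P_+,P_-)\le C_j\,c^{(j+1)/2}+o(1)\le\delta/2
\end{equation}
when $c$ is small and $d$ is large. Discarding samples cannot increase total variation, so the same bound holds for smaller $n$. Every local model below has norm at most $\epsilon_2\le D$. Hence Assumption~\ref{ass:moments} holds.

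\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $\tau=\tau_{k-1}$. By the definition of $\kex$ we have $\tau\ge\gamma$. Define $\varrho>0$ by $2\varrho^2(1+\tau)=\epsilon_2^2$. Clients $2,\dots,m$ have covariance $\mu I$ and are divided, as evenly as possible, between the models $\varrho e$ and $-\varrho e$. Client $1$ has covariance $\Sigma$ and model $s\varrho v$, where $(\Sigma,v)$ is a depth-$(k-1)$ pair and $s$ is an independent uniform sign. Then
\[
\norm{s\varrho v-s\varrho e}^2=\epsilon_2^2\,\frac{1-\tau}{1+\tau}\le\epsilon_1^2,\qquad
\norm{s\varrho v+s\varrho e}^2=\epsilon_2^2,\qquad 2\varrho\ge\epsilon_2 .
\]
Both clusters have at least $\lfloor(m-1)/2\rfloor\ge m/3$ clients. So this is always an instance, and its clustering determines $s$. The data of clients $2,\dots,m$ are independent of $s$ and of the data of client $1$. By \eqref{eq:small}, every guess of $s$ is wrong with probability at least $\frac12-\delta$. \qed

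\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $\tau=\tau_{k-1}$. Now $\tau^2>\gamma$, so we can fix $\varrho\le\epsilon_2$ with
\[
2\varrho^2(1-\tau^2)<\epsilon_1^2,\qquad 2\varrho^2(1+\tau^2)>\epsilon_2^2 .
\]
Give client $i$ an independent depth-$(k-1)$ pair $(\Sigma_i,v_i)$, an independent uniform sign $s_i$, and the model $w_i=s_i\varrho v_i$. For $i\ne j$,
\[
\norm{w_i-w_j}^2=2\varrho^2\Bigl(1-s_is_j\tau^2-s_is_j\sum_{l\ge1}t_l^2\lin{u_{i,l},u_{j,l}}\Bigr).
\]
Each inner product exceeds $\eta$ in absolute value with probability at most $2e^{-p\eta^2/2}$. Take $\eta$ to be a small constant and apply a union bound, using $m\le e^{c_\delta d}$. Each sign also occurs at least $m/3$ times, except with probability $2e^{-m/18}$. So, with probability at least $1-\delta/2$, we obtain an instance whose clustering is the partition by signs.

Fix $i\ne j$. Even given $s_j$ and the data of all clients, \eqref{eq:small} shows that a guess of $s_is_j$ is wrong with probability at least $\frac12-\delta/4$. Hence every algorithm disagrees with the partition by signs on an expected fraction at least $(1-1/m)(\frac12-\delta/4)\ge\frac12-\delta/2$ of the pairs. Discarding the outcomes that are not instances lowers this by at most $\delta/2$. \qed

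\subsection{Proof of Theorem~\ref{thm:clients}}

We modify the construction for Theorem~\ref{thm:lower}(a) so that the cluster centers also move, undetectably, with the sign. Let $\tau=\tau_k$ and fix an integer $j\ge2(k+1)(\nu+1)$. For a small $\eta>0$, put
\[
\Lambda_-=2(1-\tau)(1-\eta\tau_j)+\eta^2,\qquad \Lambda_+=2(1+\tau)(1+\eta\tau_j)+\eta^2 .
\]
Choose $\eta\le1/3$ so small that
\[
4\eta^2\le\Lambda_-<2(1-\tau),\qquad 2(1+\tau)<\Lambda_+\le(2-2\eta)^2 .
\]
Then $\gamma_0:=(\Lambda_+-\Lambda_-)/(\Lambda_++\Lambda_-)>\tau$. Define $\varrho>0$ by $\varrho^2\Lambda_+=\epsilon_2^2$. If $\gamma\le\gamma_0$, then $\varrho^2\Lambda_-\le\epsilon_1^2$.

Let $s$ be a uniform sign. Client $1$ has a depth-$k$ pair $(\Sigma,v)$ and the model $s\varrho v$. Every client $i\ge2$ has an independent depth-$j$ pair $(\Sigma_i,v_i)$ and the model
\[
w_i=\varrho\,(\sigma_ie-s\eta v_i),
\]
where the signs $\sigma_i$ are fixed and as balanced as possible. We place the hidden blocks of $v$ on coordinates disjoint from those of the $v_i$. Then $\lin{v,v_i}=\tau\tau_j$, and
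\[
\norm{w_1-w_i}^2=
\begin{cases}
\varrho^2\norm{v-e+\eta v_i}^2=\varrho^2\Lambda_-\le\epsilon_1^2 & \text{if }\sigma_i=s,\\[2pt]
\varrho^2\norm{v+e+\eta v_i}^2=\varrho^2\Lambda_+=\epsilon_2^2 & \text{if }\sigma_i=-s.
\end{cases}
\]
Two clients $i,i'\ge2$ are within $2\eta\varrho\le\epsilon_1$ if $\sigma_i=\sigma_{i'}$. Otherwise they are at least $(2-2\eta)\varrho\ge\epsilon_2$ apart. So this is always an instance, and its clustering determines $s$.

We may take $n=\lfloor c\,d^{1-1/(k+1)}\rfloor$. Given $s$, the clients' data sets are independent, so the total variation distance between $s=1$ and $s=-1$ is at most the sum of the distances for the individual clients. Client $1$ contributes at most $\delta/2$, by \eqref{eq:small}. The data of client $i\ge2$ are a fixed function of $(X,sXv_i)$, where $X$ is its design matrix. By Lemma~\ref{lem:sign}, it contributes
\[
O\bigl(d^{\frac12-\frac j{2(k+1)}}\bigr)=O\bigl(d^{-\nu-1/2}\bigr).
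\]
Since $m\le d^\nu$, the total is at most $\delta$ for large $d$. Every guess of $s$ is therefore wrong with probability at least $\frac12-\delta$. \qed

\end{document}
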